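# Minimax Online PAC-Bayes Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The online PAC-Bayesian bound of Haddouche and Guedj charges a learner for the Kullback–Leibler divergence between its consecutive posteriors. Minimising it one round at a time yields Gibbs posteriors and exactly reproduces the batch bound. We ask how small the bound can be made by a learner that plans over the whole stream. For binary classification with $m$ iid examples, its optimal excess over the best classifier is of order $\min\{m,\sqrt{vm}+\log^*\rho\}$. Here $v$ is the VC dimension and $\rho$ is the representation dimension from differential privacy. For arbitrary data we obtain $\sqrt{dm}+d\log^*\rho$, where $d$ is the Littlestone dimension, and show that both terms are necessary. Gibbs posteriors incur order $\min\{m,\sqrt{\rho m}\}$ or more under every prior. For the Rényi version of the bound, $\log^*\rho$ becomes $\log\rho$.

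## 1 Introduction

A batch PAC-Bayesian bound certifies a posterior through its empirical loss and its divergence from a prior (McAllester, 1999; Catoni, 2007). Such certificates have known limits. Livni and Moran (2020) showed that they cannot explain the learnability of thresholds. When the prior does not depend on the data distribution, they can handle exactly the classes learnable under pure differential privacy (Moran et al., 2023).

Haddouche and Guedj (2022) introduced an online bound, valid for dependent data, in which each posterior may serve as the next prior. They derived an algorithm by minimising the current term of the bound at each round, and observed that it ends at the batch Gibbs posterior. But a choice made now also affects the next term. This raises a question that does not seem to have been studied: *what is the smallest value of the whole bound that an online procedure can guarantee?*

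**Our contributions.** Theorem 2.3 answers this question for binary classification. For iid data it determines the minimax value for every class and horizon, up to universal constants. For arbitrary data it does so for every class once $m\ge d(1+\log^*\rho)^2$. At shorter horizons it gives two bounds, each attained by some classes.

The online bound turns out to be far stronger than its batch counterpart. On thresholds over $N$ points, certifying a small constant error takes order $\log^*N$ examples, whereas Gibbs posteriors need order $\log N$. The main construction is a multiscale Gibbs procedure which attains the optimal regret rate of a Littlestone class while paying for its own divergences.

**Outline.** Section 2 gives the framework and the main theorem. Section 3 presents the procedures and discusses earlier work. Section 4 treats disintegrated bounds and Section 5 gives examples. Appendix A recalls classical facts, and Appendix B contains the proofs.

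## 2 The minimax value of the online PAC-Bayesian bound

**Framework.** Let $\mathcal X$ be a finite set. None of our constants depends on its size. Put $\mathcal Z=\mathcal X\times\{0,1\}$, $\mathcal H=\{0,1\}^{\mathcal X}$ and $\ell(h,(x,y))=\mathbf 1\{h(x)\ne y\}$. For distributions $Q\in\mathcal M_1(\mathcal H)$ and $D\in\mathcal M_1(\mathcal Z)$, write $\ell(Q,z)=\mathbb E_{h\sim Q}\ell(h,z)$ and $R_D(Q)=\mathbb E_{z\sim D}\ell(Q,z)$.

We compete with a class $\mathcal C\subseteq\mathcal H$ of VC dimension $v\ge1$ and Littlestone dimension $d$. A distribution $D$ is *realisable* if $R_D(c)=0$ for some $c\in\mathcal C$.

Logarithms are natural, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. The symbols $\lesssim$, $\asymp$ and $C$ hide or denote universal constants. We fix a confidence level $\delta$ with $L:=\log(1/\delta)\in[1,m]$.

An *online procedure* maps a sample $S=(z_1,\dots,z_m)$ to distributions $Q_1,\dots,Q_{m+1}$, where $Q_i$ depends only on $z_1,\dots,z_{i-1}$. Its *certificate* at scale $\lambda>0$ is

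$$
B_\lambda=\sum_{i=1}^m\left[\ell(Q_{i+1},z_i)+\frac{\mathrm{KL}(Q_{i+1}\|Q_i)}{\lambda}\right]+\frac{\lambda m}{2}+\frac L\lambda. \tag{1}
$$

This is the training bound of Haddouche and Guedj (2022, Corollary 3.1) with the previous posterior as prior. For any law of $S$, with probability at least $1-\delta$, it dominates $\sum_i\mathbb E_{h\sim Q_{i+1}}\mathbb E[\ell(h,z_i)\mid z_1,\dots,z_{i-1}]$.

**Definition 2.1 (Minimax values).** With infima over $\lambda>0$ and online procedures, set

$$
V^{\rm iid}=\inf\,\sup_D\Big\{\mathbb E_{S\sim D^m}B_\lambda-m\min_{c\in\mathcal C}R_D(c)\Big\},\qquad
V^{\rm all}=\inf\,\max_{S}\Big\{B_\lambda-\min_{c\in\mathcal C}\sum_{i=1}^m\ell(c,z_i)\Big\}.
$$

**Definition 2.2 (Representation dimension).** Let $A_D=\{h\in\mathcal H:R_D(h)\le1/4\}$. Define $\rho\in[0,\log|\mathcal C|]$ by

$$
e^{-\rho}=\max_{P\in\mathcal M_1(\mathcal H)}\ \min_{D\text{ realisable}}P(A_D).
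$$

Up to an additive constant, $\rho$ is the probabilistic representation dimension of Beimel et al. (2013), which characterises the sample complexity of pure private learning.

**Theorem 2.3.** *For every class $\mathcal C$ and every $m$,*

$$
V^{\rm iid}\asymp\min\Big\{m,\ \sqrt{(v+L)m}+\log^*\rho\Big\},
$$

$$
\min\Big\{m,\ \sqrt{(d+L)m}+\log^*\rho\Big\}\ \lesssim\ V^{\rm all}\ \lesssim\ \min\Big\{m,\ \sqrt{(d+L)m}+d\log^*\rho\Big\}.
$$

*In particular, $V^{\rm all}\asymp\sqrt{(d+L)m}$ whenever $m\ge d(1+\log^*\rho)^2$.*

For comparison, the *Gibbs procedure* of Haddouche and Guedj sets $Q_{i+1}(h)\propto e^{-\lambda\ell(h,z_i)}Q_i(h)$.

**Proposition 2.4.** *The certificate of the Gibbs procedure equals the optimised batch bound*

$$
\min_{Q}\Big\{\sum_{i=1}^m\ell(Q,z_i)+\frac{\mathrm{KL}(Q\|Q_1)+L}{\lambda}+\frac{\lambda m}2\Big\}.
$$

*For every $Q_1$ and $\lambda$, its expectation is at least $\min\{m/4,\sqrt{2\rho m}\}$ under some realisable iid law.*

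**Reading the rates.** The terms $\sqrt{vm}$ and $\sqrt{dm}$ are what a learner loses when no divergence is charged at all. The divergences in (1) therefore cost only a constant factor and an additive term that does not grow with $m$. For the Gibbs procedure, $\rho$ multiplies the horizon, and $\rho$ can be arbitrarily large even when $d=2$.

**The role of $\lambda$.** Our upper bounds use a deterministic $\lambda$, as the validity of (1) requires. The lower bounds of Theorem 2.3 hold even if $\lambda$ is chosen after seeing the data.

**The role of the priors.** Haddouche and Guedj also allow priors other than the previous posterior. One can then set each posterior equal to its prior, which removes every divergence and gives their test bound. We study the version behind their Gibbs algorithm, in which every change of distribution is paid for.

## 3 Optimal online PAC-Bayesian procedures

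Lemma 3.1 and Propositions 3.2 and 3.3 hold for any predictor space and any loss with values in $[0,1]$.

**Moving between two posteriors.** A large divergence can be split into a few very cheap steps.

**Lemma 3.1.** *Let $\mathrm{KL}(G'\|G)\le r$, let $b\ge2$ be an integer, and put $n=b+\log^*r$. There are weights $0=p_0\le\dots\le p_n=1$, depending only on $r$ and $b$, such that the mixtures $G_j=(1-p_j)G+p_jG'$ satisfy $\mathrm{KL}(G_{j+1}\|G_j)\le23/b^2$ for all $j<n$.*

The first steps give $G'$ a small mass. They hardly change the loss, and their purpose is to make the later steps cheap. A greedy procedure has no reason to take them.

**A procedure for iid data.** Let $\mathcal A$ be a batch algorithm such that $\mathrm{KL}(\mathcal A(S')\|\mathcal A(S))\le r$ for all samples $S,S'$. Put $t_j=2^j(2\log^*r+184)$ for $j\ge0$. Stay at $\mathcal A(\emptyset)$ for $t_0$ rounds. During the rounds $t_j<i\le t_{j+1}$, move to $\mathcal A(z_1,\dots,z_{t_j})$ using Lemma 3.1 with $b=t_j-\log^*r$.

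**Proposition 3.2.** *Suppose the data are iid from $D$ and $\mathbb ER_D(\mathcal A(z_1,\dots,z_n))\le R^*+e(n)$, where $R^*\ge0$ and $e\ge0$ is nonincreasing. Then $\sum_i\mathrm{KL}(Q_{i+1}\|Q_i)\le1$, and for $\lambda=\sqrt{2(L+1)/m}$,*

$$
\mathbb EB_\lambda\le mR^*+4\sum_{n=1}^me(n)+\sqrt{2m(L+1)}+4\log^*r+368.
$$

**A multiscale Gibbs procedure.** On arbitrary data the learner must react at every round, so we aggregate a family of procedures. Fix $\lambda=8^{-J}$ for an integer $J\ge1$. Let $(\nu^\sigma)_{\sigma\in\Sigma}$ be finitely many online procedures whose costs

$$
\gamma_i(\sigma)=\ell(\nu^\sigma_{i+1},z_i)+\mathrm{KL}(\nu^\sigma_{i+1}\|\nu^\sigma_i)/\lambda
$$

always lie in $[0,2]$. We maintain weights on tuples $\omega=(\sigma_1,\dots,\sigma_J)\in\Sigma^J$. With $\eta_k=2^{k-2}\lambda$ and the convention $\gamma_i(\sigma_0)=0$, define

$$
\mathsf K(w\|w')=\sum_{k=1}^J\frac1{\eta_k}\,\mathbb E_{w}\log\frac{w(\sigma_k\mid\sigma_{<k})}{w'(\sigma_k\mid\sigma_{<k})},\qquad
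\kappa_i(\omega)=\lambda\sum_{k=1}^J4^k\big(\gamma_i(\sigma_J)-\gamma_i(\sigma_{k-1})\big)^2 .
$$

> **Algorithm 1 (Multiscale Gibbs procedure).**
>
> Given $\pi\in\mathcal M_1(\Sigma)$ with full support, set $w_1=\pi^{\otimes J}$ and $Q_1=\mathbb E_{w_1}\nu_1^{\sigma_J}$.
>
> At round $i$, observe $z_i$ and set
> $$w_{i+1}=\operatorname*{argmin}_w\ \mathbb E_w[\gamma_i(\sigma_J)+\kappa_i(\omega)]+\mathsf K(w\|w_i),\qquad Q_{i+1}=\mathbb E_{w_{i+1}}\nu_{i+1}^{\sigma_J}.$$

Only $\sigma_J$ is played. The earlier coordinates act as coarse approximations of it, so weight moves quickly between similar procedures and slowly between dissimilar ones. The correction $\kappa_i$ pays for this movement.

**Proposition 3.3.** *For every $S$ and every product measure $u=u_1\otimes\dots\otimes u_J$ on $\Sigma^J$, Algorithm 1 satisfies*

$$
\sum_{i=1}^m\left[\ell(Q_{i+1},z_i)+\frac{\mathrm{KL}(Q_{i+1}\|Q_i)}\lambda\right]\le\mathbb E_u\sum_{i=1}^m\big[\gamma_i(\sigma_J)+\kappa_i(\omega)\big]+\frac4\lambda\sum_{k=1}^J\frac{\mathrm{KL}(u_k\|\pi)}{2^k}.
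$$

**Application to Littlestone classes.** We apply Algorithm 1 to copies of a mistake-bound learner. Each copy updates at prescribed times and carries out its updates through Lemma 3.1. Aggregating these copies at a single scale would leave a factor $\sqrt{\log(m/d)}$ in the bound. The discounts $2^{-k}$ remove it.

**Proposition 3.4.** *For every $\lambda=8^{-J}$, there is an online procedure such that, for all $S\in\mathcal Z^m$ and $c\in\mathcal C$,*

$$
B_\lambda\le\sum_{i=1}^m\ell(c,z_i)+C\Big(\lambda m+\frac d\lambda+d\log^*\rho\Big)+\frac L\lambda .
$$

### Links with previous approaches

**Limits of batch PAC-Bayes.** Livni and Moran (2020) obtain a $\log^*N$ lower bound for thresholds by Ramsey theory, allowing priors that depend on $D$. Our procedures know nothing about $D$. Our iterated logarithm has a different source: each step of bounded divergence can remove one exponential from the inverse mass of an event. Proposition 2.4 is a simple quantitative form of the link with privacy found by Moran et al. (2023). Recursive PAC-Bayes (Wu et al., 2024) also reuses posteriors as priors, but it certifies a final risk from blocks of iid data.

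**Optimal regret.** Alon et al. (2021) proved that the optimal regret is of order $\sqrt{dm}$, and Ashkezari and Ben-David (2026) extended this to arbitrary label spaces. Both proofs use minimax duality and do not control the divergence between successive predictors. By Lemma B.1, our guarantee bounds the regret plus a multiple of $\big(m\sum_i\mathrm{KL}(Q_{i+1}\|Q_i)\big)^{1/2}$.

**Borrowed tools.** Pavlichin and Weissman (2016) studied minimal sums of divergences along a path and their Fisher–Rao asymptotics. The last $b$ steps of Lemma 3.1 follow that geodesic. Lemma B.4 adapts minimax and majority arguments of Feldman and Xiao (2015) and Beimel et al. (2013). Lemma B.5 is a version of a theorem of Hanneke et al. (2021). Our family of procedures builds on the experts of Ben-David et al. (2009) and the fractional covers of Alon et al. (2021).

Multilevel exponential weights appear in Cesa-Bianchi et al. (2017), Asadi and Abbe (2020) and Martin et al. (2022), and second-order corrections in Steinhardt and Liang (2014). Algorithm 1 combines them, with rates that grow slowly enough for the divergences to be summable over the levels.

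## 4 Disintegrated bounds

Haddouche and Guedj (2022, Appendix D.2.1) derive two bounds for single draws $h_i\sim Q_{i+1}$, which they then specialise to Gaussian measures. Averaged over the draws, the first is exactly $B_\lambda$, so Theorem 2.3 applies to it. The second uses the Rényi divergence $D_2=\log(1+\chi^2)$ and averages to

$$
B^{(2)}_\lambda=\sum_{i=1}^m\left[\ell(Q_{i+1},z_i)+\frac{D_2(Q_{i+1}\|Q_i)}{2\lambda}\right]+\lambda m+\frac{3\log(2/\delta)}{2\lambda}.
$$

**Theorem 4.1.** *If $B_\lambda$ is replaced by $B^{(2)}_\lambda$ in Definition 2.1, then Theorem 2.3 holds with $\log(1+\rho)$ in place of $\log^*\rho$.*

At fixed VC dimension, certifying a small constant excess error thus takes order $\log\rho$ iid examples with the Rényi bound, and order $\log^*\rho$ with the KL bound.

## 5 Examples

Thresholds on $N$ points have $v=1$ and $d\asymp\rho\asymp\log N$ for large $N$ (Feldman and Xiao, 2015). The same authors consider lines over a finite field. For a prime $p$, the class $\mathcal L_p$ of indicators of non-vertical lines in $\mathbb F_p^2$ has $v=d=2$ and $\rho\asymp\log p$ for large $p$ (see Appendix B.7). For $L=1$ we obtain the following rates, each capped at $m$.

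| | Thresholds | Lines |
|---|---|---|
| Gibbs procedure, best prior | $\sqrt{m\log N}$ | $\sqrt{m\log p}$ |
| Rényi bound, iid data | $\sqrt m+\log\log N$ | $\sqrt m+\log\log p$ |
| $V^{\rm iid}$ | $\sqrt m+\log^*N$ | $\sqrt m+\log^*p$ |
| $V^{\rm all}$ | $\sqrt{m\log N}$ | $\sqrt m+\log^*p$ |

The entries $\sqrt{m\log N}$ and $\sqrt{m\log p}$ are attained by the Gibbs procedure with the uniform prior on $\mathcal C$.

**Infinite domains.** A procedure for thresholds on $\mathbb N$ can be marginalised to any finite subdomain without increasing its certificate. Letting that subdomain grow in Lemma B.3 gives $V^{\rm iid}\ge(m-4)/8$ for every $m$. The obstruction for thresholds therefore survives on infinite domains.

**Sharpness for arbitrary data.** In a product of classes, the factors live on disjoint domains and one classifier is chosen from each.

**Proposition 5.1.** *Let $1\le k\le p$. For all $m$ and $L$, the class $\mathcal L_p^k$ attains the upper bound on $V^{\rm all}$ in Theorem 2.3, and the class $\mathcal L_p\times\{0,1\}^k$ attains the lower bound, up to universal constants. Both have $d\asymp k$ and $\log^*\rho=\log^*p+O(1)$.*

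## 6 Conclusion

When optimised over the whole stream, the online PAC-Bayesian bound certifies the optimal rates of statistical and adversarial classification, up to an iterated-logarithmic term. Greedy optimisation gives up this advantage and returns the batch bound.

Our procedures use predictors outside $\mathcal C$, have large constants, and are not computationally efficient. We also leave open which further parameter determines $V^{\rm all}$ when $m<d(1+\log^*\rho)^2$. Proposition 5.1 shows that the orders of $d$ and $\log^*\rho$ do not suffice.

## References

- Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Asadi, A. and Abbe, E. (2020). Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR*.
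- Ashkezari, S. and Ben-David, S. (2026). Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339.
- Beimel, A., Nissim, K., and Stemmer, U. (2013). Characterizing the sample complexity of private learners. *ITCS*.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Feldman, V. and Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*.
- Haddouche, M. and Guedj, B. (2022). Online PAC-Bayes learning. *NeurIPS*.
- Hanneke, S., Livni, R., and Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*.
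- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.
- Martin, M., Mertikopoulos, P., Rahier, T., and Zenati, H. (2022). Nested bandits. *ICML*.
- McAllester, D. (1999). PAC-Bayesian model averaging. *COLT*.
- Moran, S., Schefler, H., and Shafer, J. (2023). The Bayesian stability zoo. *NeurIPS*.
- Pavlichin, D. and Weissman, T. (2016). Chained Kullback–Leibler divergences. *ISIT*.
- Steinhardt, J. and Liang, P. (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*.
- Wu, Y.-S., Zhang, Y., Chérief-Abdellatif, B.-E., and Seldin, Y. (2024). Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. *NeurIPS*.

## A Background

We use four classical facts. For the first two, see Anthony and Bartlett (1999, Chapters 4 and 5).

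**(F1)** An empirical risk minimiser $\hat c\in\mathcal C$ on $n$ iid examples satisfies $\mathbb ER_D(\hat c)-\min_{\mathcal C}R_D\lesssim\sqrt{v/n}$.

**(F2)** Every learner using $m$ iid examples, possibly randomised and improper, has expected excess risk $\gtrsim\min\{1,\sqrt{v/m}\}$ for some $D$.

**(F3)** Every online procedure has regret $\sum_i\ell(Q_i,z_i)-\min_{c\in\mathcal C}\sum_i\ell(c,z_i)\gtrsim\min\{m,\sqrt{dm}\}$ on some sequence (Ben-David et al., 2009).

**(F4)** For a nonempty class $\mathcal W$ and a point $x$, at least one of the two classes $\{c\in\mathcal W:c(x)=y\}$, $y\in\{0,1\}$, is empty or has smaller Littlestone dimension than $\mathcal W$ (Littlestone, 1988).

## B Proofs

### B.1 Proof of Proposition 2.4

By the Gibbs variational formula, the $i$th summand of (1) equals $-\lambda^{-1}\log\mathbb E_{Q_i}e^{-\lambda\ell(h,z_i)}$. These terms telescope to $-\lambda^{-1}\log Z$, where $Z=\mathbb E_{Q_1}e^{-\lambda\sum_i\ell(h,z_i)}$. A second use of the formula gives the first claim.

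Choose a realisable $D$ with $Q_1(A_D)\le e^{-\rho}$, and put $a=1-e^{-\lambda}$. Then

$$
\mathbb EZ=\mathbb E_{Q_1}(1-aR_D(h))^m\le e^{-\rho}+e^{-am/4}.
$$

Jensen's inequality and $L\ge\log2$ give $\mathbb EB_\lambda\ge\min\{\rho,am/4\}/\lambda+\lambda m/2$. We conclude using $\rho/\lambda+\lambda m/2\ge\sqrt{2\rho m}$ and $a/\lambda\ge1-\lambda/2$. ∎

### B.2 Lower bounds in Theorem 2.3

Write $\mathcal E=\sum_{i\le m}\mathrm{KL}(Q_{i+1}\|Q_i)$. We may assume that $\mathcal E$ is finite, since otherwise $B_\lambda=\infty$.

**Lemma B.1.** *For every $S$ and $\lambda$, we have $B_\lambda\ge\sum_i\ell(Q_i,z_i)+\sqrt{m(\mathcal E/2+L)}$.*

*Proof.* Let $K_i=\mathrm{KL}(Q_{i+1}\|Q_i)$. Pinsker's inequality gives

$$
\ell(Q_i,z_i)-\ell(Q_{i+1},z_i)\le\sqrt{K_i/2}\le K_i/(2\lambda)+\lambda/4.
$$

Hence $B_\lambda\ge\sum_i\ell(Q_i,z_i)+(\mathcal E/2+L)/\lambda+\lambda m/4$. Minimise over $\lambda$. ∎

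**Lemma B.2.** *Suppose $Q_1(A)\le e^{-\rho}$, $Q_{t+1}(A)\ge1/2$, and $\mathrm{KL}(Q_{j+1}\|Q_j)\le E$ for $j\le t$. Then $t\ge\log^*\rho-4\sqrt{E+1}$.*

*Proof.* Let $q_j=Q_j(A)$, which is positive because the divergences are finite. Data processing gives $q_{j+1}\log(1/q_j)\le E+\log2$. With $s_j=2(E+1)/q_j$, it follows that

$$
s_j\le2(E+1)e^{s_{j+1}/2}\le s_{j+1}e^{s_{j+1}/2}\le e^{s_{j+1}}.
$$

Since $s_1\ge\rho$ and $s_{t+1}\le4(E+1)$, we get $\log^*\rho\le t+\log^*(4(E+1))$. Finally, $\log^*x\le2\sqrt x$. ∎

**Lemma B.3.** *Let $\mathcal C_0$ have representation dimension $\rho_0$. Let $k,n\ge1$ be integers with $n\le\log^*\rho_0$ and $kn\le m$. For every procedure, there is a law on sequences labelled by members of $\mathcal C_0^k$ under which $\mathbb EB_\lambda\ge k(n-4)/8$. For $k=1$ this law is iid.*

*Proof.* Split the first $kn$ rounds into $k$ phases of length $n$. At the start of phase $j$, apply Definition 2.2 to the marginal of the current posterior on the $j$th domain. This gives a realisable $D_j$ on that domain for which $A_{D_j}$ has posterior mass at most $e^{-\rho_0}$. Draw the examples of the phase independently from $D_j$. After round $kn$, keep drawing from $D_k$.

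Let $E_j$ be the sum of the divergences in phase $j$. By Lemma B.2, at least $n-4\sqrt{E_j+1}$ rounds of the phase have $Q_i(A_{D_j})<1/2$. In each of them $R_{D_j}(Q_i)\ge1/8$. As $\sum_j\sqrt{E_j+1}\le k+\sqrt{k\mathcal E}$, we obtain

$$
\mathbb E\sum_i\ell(Q_i,z_i)\ge\frac{k(n-4)}8-\frac12\,\mathbb E\sqrt{k\mathcal E}.
$$

Since $k\le m$, the square root in Lemma B.1 compensates for the last term. ∎

Apply Lemma B.1 together with (F2) for the learner $m^{-1}\sum_{i\le m}Q_i$, and then together with (F3). This gives

$$
V^{\rm iid}\gtrsim\min\{m,\sqrt{vm}\}+\sqrt{mL},\qquad V^{\rm all}\gtrsim\min\{m,\sqrt{dm}\}+\sqrt{mL}. \tag{2}
$$

Lemma B.3 with $k=1$ gives $V^{\rm all}\ge V^{\rm iid}\ge(\min\{m,\log^*\rho\}-4)/8$. The additive constant is absorbed by (2), and both lower bounds follow. ∎

### B.3 Proof of Lemma 3.1

Put $\theta=\pi/(2b)$, $\varepsilon=\sin^2\theta$ and $t=\log^*r$. Let $a_1=\max\{1,r\}$ and $a_{j+1}=\max\{1,\log a_j\}$, so that $a_{t+1}=1$. Define

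$$
p_j=\varepsilon/a_j\quad(1\le j\le t+1),\qquad p_{t+j}=\sin^2(j\theta)\quad(1\le j\le b).
$$

The two definitions agree at index $t+1$.

By convexity, the first step costs at most $p_1r\le\varepsilon$. By data processing, a later step from weight $p$ to weight $q\ge p$ costs at most the Bernoulli divergence $\mathrm{kl}(q\|p)$. For $1\le j\le t$,

$$
\mathrm{kl}(p_{j+1}\|p_j)\le p_{j+1}\log\frac{p_{j+1}}{p_j}\le\frac{\varepsilon\log a_j}{a_{j+1}}\le\varepsilon .
$$

For $1\le j<b$, with $p=\sin^2(j\theta)$ and $q=\sin^2((j+1)\theta)$,

$$
\mathrm{kl}(q\|p)\le\frac{(q-p)^2}{p(1-p)}=4\varepsilon\,\frac{\sin^2((2j+1)\theta)}{\sin^2(2j\theta)}\le9\varepsilon, \tag{3}
$$

because $\sin x/x$ decreases on $(0,\pi)$. Finally, $9\varepsilon\le9\pi^2/(4b^2)\le23/b^2$. ∎

### B.4 Upper bound for iid data

*Proof of Proposition 3.2.* The $j$th move has $t_j$ steps and uses $b\ge t_j/2$, so it costs at most $92/t_j$. The total is at most $184/t_0\le1$.

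Let $j\ge1$ and $t_j<i\le t_{j+1}$. Then $Q_{i+1}$ is independent of $z_i$. It is a mixture, with deterministic weights, of two outputs of $\mathcal A$ on at least $t_{j-1}\ge i/4$ examples. Hence $\mathbb E\ell(Q_{i+1},z_i)\le R^*+e(\lceil i/4\rceil)$. The first $t_1=4\log^*r+368$ rounds have loss at most $1$ each. Sum these bounds and add $(L+1)/\lambda+\lambda m/2$. ∎

To apply the proposition, we replace classifiers by distributions at bounded divergence from one another.

**Lemma B.4.** *Let $0<\varepsilon\le1/2$, $T=\lceil128\log(1/\varepsilon)\rceil$ and $r=(\rho+1)T$. There is a map $\xi\mapsto G_\xi$ from $\mathcal M_1(\mathcal C)$ to $\mathcal M_1(\mathcal H)$ such that*

1. *$\ell(\xi,z)\le1/4$ implies $\ell(G_\xi,z)\le2\varepsilon$;*
2. *$G_{\xi'}\le e^rG_\xi$ for all $\xi,\xi'$.*

*Moreover, $\log^*r\le\log^*\rho+C\log(1/\varepsilon)$.*

*Proof.* Let $P$ attain the maximum in Definition 2.2, and fix $c\in\mathcal C$. For every $D$ labelled by $c$, the distribution $P(\cdot\mid A_D)$ has risk at most $1/4$. It also lies in the compact convex set $\{F\in\mathcal M_1(\mathcal H):F\le e^\rho P\}$. By the minimax theorem, this set contains an $F_c$ with $F_c(h(x)\ne c(x))\le1/4$ for every $x$.

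Let $F_\xi=\mathbb E_{c\sim\xi}F_c$. If $\ell(\xi,z)\le1/4$, then $\ell(F_\xi,z)\le\frac14+\frac34\cdot\frac14=\frac7{16}$. Write $\mathrm{Maj}(F)$ for the law of the majority vote of $T$ independent draws from $F$, with ties sent to $0$. Set

$$
G_\xi=(1-\varepsilon)\,\mathrm{Maj}(F_\xi)+\varepsilon\,\mathrm{Maj}(P).
$$

Hoeffding's inequality gives $\ell(\mathrm{Maj}(F_\xi),z)\le e^{-T/128}\le\varepsilon$, which proves item 1. Item 2 follows from $\varepsilon\,\mathrm{Maj}(P)\le G_\xi\le e^{\rho T}\mathrm{Maj}(P)$ and $1/\varepsilon\le e^T$. For the last claim, $r\le\exp\max\{e^\rho,T\}$, so $\log^*r\le2+\log^*\rho+\log^*T$. ∎

Take $\varepsilon=1/(2m)$ and $\mathcal A(S)=G_\xi$, where $\xi$ is the point mass at an empirical risk minimiser $\hat c$. Item 1 shows that $R_D(\mathcal A(S))\le R_D(\hat c)+1/m$. By (F1), Proposition 3.2 applies with $R^*=\min_{\mathcal C}R_D$ and $e(n)=C\sqrt{v/n}+1/m$. It yields $V^{\rm iid}\lesssim\sqrt{(v+L)m}+\log^*\rho$.

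A constant procedure with $\lambda=1$ gives $V^{\rm iid}\le V^{\rm all}\le5m/2$. This completes the iid part of Theorem 2.3. ∎

### B.5 Proof of Proposition 3.3

Fix a round $i$, and write $w=w_i$, $\kappa=\kappa_i$ and $g=\gamma_i(\sigma_J)+\kappa$. Since $\lambda=8^{-J}$,

$$
\lambda\sum_{k=1}^J4^k\le\frac12,\qquad\sum_{k=1}^J\eta_k\le\frac18. \tag{4}
$$

In particular, $0\le\kappa\le2$ and $0\le g\le4$.

**Step 1: the explicit update.** Set $U_J=g$ and define, backwards in $k$,

$$
U_{k-1}=-\frac1{\eta_k}\log\mathbb E_w\big[e^{-\eta_kU_k}\mid\sigma_{<k}\big],\qquad
w^+(\sigma_k\mid\sigma_{<k})=w(\sigma_k\mid\sigma_{<k})\,e^{-\eta_k(U_k-U_{k-1})}.
$$

Each $U_k$ is a function of $\sigma_{\le k}$ with values in $[0,4]$. For every distribution $u$ on $\Sigma^J$, summing the log-ratios gives

$$
\mathbb E_ug+\mathsf K(u\|w)=U_0+\mathsf K(u\|w^+). \tag{5}
$$

Hence $w_{i+1}=w^+$. Write $\mathbb E^+$ for expectation under $w^+$. Taking $u=w^+$ in (5) shows that $\mathbb E^+g\le U_0$.

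By (4), the ratio $w^+/w$ lies in $[1/2,2]$. The same is true for the conditional laws given any $\sigma_{\le k}$.

**Step 2: the correction pays for the movement.** We claim that

$$
\mathrm{KL}(w^+\|w)\le\frac\lambda2\,\mathbb E^+\kappa. \tag{6}
$$

Let $a_k=\gamma_i(\sigma_{k-1})$, which is a function of $\sigma_{<k}$. Put $X_k=\eta_k(U_k-a_k)\in[-1,1]$. The definition of $w^+$ gives $U_{k-1}=\eta_k^{-1}\log\mathbb E^+[e^{\eta_kU_k}\mid\sigma_{<k}]$. The conditional divergence at level $k$ therefore equals

$$
\log\mathbb E^+[e^{X_k}\mid\sigma_{<k}]-\mathbb E^+[X_k\mid\sigma_{<k}]\le\mathbb E^+[e^{X_k}-1-X_k\mid\sigma_{<k}]\le\mathbb E^+[X_k^2\mid\sigma_{<k}].
$$

Applying Jensen's inequality to the two formulas for $U_{k-1}$ and iterating, we get

$$
\mathbb E^+[g\mid\sigma_{\le k}]\le U_k\le\mathbb E_w[g\mid\sigma_{\le k}].
$$

Convexity of the square and the ratio bound then give $(U_k-a_k)^2\le2\,\mathbb E^+[(g-a_k)^2\mid\sigma_{\le k}]$. Also, $(g-a_k)^2\le2(\gamma_i(\sigma_J)-a_k)^2+2\kappa^2$. By the chain rule and (4),

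$$
\mathrm{KL}(w^+\|w)\le\frac{\lambda^2}8\sum_{k=1}^J4^k\,\mathbb E^+(g-a_k)^2\le\frac\lambda4\,\mathbb E^+\Big[\kappa+\frac{\kappa^2}2\Big].
$$

Since $\kappa\le2$, this proves (6).

**Step 3: summation.** The chain rule and data processing give

$$
\mathrm{KL}(Q_{i+1}\|Q_i)\le\mathrm{KL}(w^+\|w)+\mathbb E^+\mathrm{KL}(\nu_{i+1}^{\sigma_J}\|\nu_i^{\sigma_J}).
$$

Together with (6) and (5), this yields

$$
\ell(Q_{i+1},z_i)+\frac{\mathrm{KL}(Q_{i+1}\|Q_i)}\lambda\le\mathbb E^+g\le\mathbb E_ug+\mathsf K(u\|w_i)-\mathsf K(u\|w_{i+1}).
$$

Sum over $i$, and note that $\mathsf K(u\|w_1)=\sum_k\mathrm{KL}(u_k\|\pi)/\eta_k$ for a product measure $u$. ∎

### B.6 Upper bound for arbitrary data

**Lemma B.5 (after Hanneke et al., 2021).** *There is a map $\mathsf{Learn}$ from finite sequences of examples to $\mathcal M_1(\mathcal C)$ with the following property. If $s_1,\dots,s_t$ are labelled by one $c\in\mathcal C$, and $\ell(\mathsf{Learn}(s_1,\dots,s_{j-1}),s_j)>1/4$ for every $j\le t$, then $t\le M:=43d$.*

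*Proof.* The state of the learner is a distribution $\beta$ on subsets $\mathcal W\subseteq\mathcal C$, initially the point mass at $\mathcal C$. Its potential is

$$
\Phi(\beta)=\mathbb E_\beta\big[16^{\mathrm{Ldim}(\mathcal W)}\mathbf 1\{\mathcal W\ne\emptyset\}\big].
$$

Let $\beta_z$ be the law of $\{c\in\mathcal W:\ell(c,z)=0\}$, and let $\bar z$ be $z$ with its label flipped. By (F4), $\Phi(\beta_z)+\Phi(\beta_{\bar z})\le\frac{17}{16}\Phi(\beta)$. Call $z$ *heavy* if $\Phi(\beta_z)>\frac{15}{16}\Phi(\beta)$. In that case $\Phi(\beta_{\bar z})\le\Phi(\beta)/8$.

If some $\xi\in\mathcal M_1(\mathcal C)$ has loss at most $1/4$ on every heavy example, output it. Otherwise, the minimax theorem gives a distribution $D$ on heavy examples with $R_D(c)>1/4$ for all $c\in\mathcal C$. Replace $\beta$ by $\mathbb E_{z\sim D}\beta_{\bar z}$ and try again.

Each replacement divides $\Phi$ by at least $8$ and multiplies $\beta(c\in\mathcal W)$ by $R_D(c)>1/4$. So for every $c$ of positive mass, it at least halves the ratio $\Phi(\beta)/\beta(c\in\mathcal W)$. This ratio is always at least $1$, so the loop ends. If no $c$ has positive mass, there are no heavy examples and the loop ends at once.

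On receiving an example $s$, replace $\beta$ by $\beta_s$ and repeat the above. Under the hypothesis of the lemma, no $s_j$ is heavy when it arrives. Each one therefore multiplies the ratio of the target $c$ by at most $15/16$. That ratio starts at $16^d$, so $t\le d\log16/\log(16/15)\le43d$. ∎

*Proof of Proposition 3.4.* Use Lemma B.4 with $\varepsilon=\lambda$ and Lemma 3.1 with $b=2/\lambda$. Any two distributions $G_\xi,G_{\xi'}$ are then joined by $n\le\log^*\rho+C/\lambda$ steps. Each step has divergence at most $23\lambda^2/4\le\lambda$.

**The family of procedures.** Let $\Sigma=\{0,1,\perp\}^m$. For $\sigma\in\Sigma$, let $\xi_i^\sigma$ be the output of $\mathsf{Learn}$ on the examples $(x_j,\sigma(j))$ with $j<i$ and $\sigma(j)\ne\perp$.

The procedure $\nu^\sigma$ starts at $G_{\xi_1^\sigma}$ and keeps a first-in, first-out queue of steps. At round $i$, if $\sigma(i)\ne\perp$, it appends the $n$ steps leading from $G_{\xi_i^\sigma}$ to $G_{\xi_{i+1}^\sigma}$. It then performs the first step in the queue, if there is one. Thus $\gamma_i(\sigma)\in[0,2]$. In a round with no step, $\nu_{i+1}^\sigma=\nu_i^\sigma=G_{\xi_i^\sigma}$.

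Under the prior $\pi$, the symbols of $\sigma$ are independent, and each of $0$ and $1$ has probability $\lambda^2/2$. We run Algorithm 1 on this family.

**The comparators.** Fix $S$ and $c$. Call round $i$ *bad* for $\sigma$ if $\ell(\xi_i^\sigma,(x_i,c(x_i)))>1/4$. This depends only on the first $i-1$ symbols.

Define $u_k$ by generating $\sigma$ from left to right. In a bad round, set $\sigma(i)=c(x_i)$ with probability $q_k=8^k\lambda^2\le\lambda$. In all other cases set $\sigma(i)=\perp$.

Let $|\sigma|$ count the symbols different from $\perp$. By Lemma B.5, $|\sigma|\le M$ almost surely under $u_k$. Since $\mathbb E_{u_k}|\sigma|$ is $q_k$ times the expected number of bad rounds, that number is at most $M/q_k$. Moreover, $u_k(\sigma)/\pi(\sigma)\le(2\cdot8^k)^{|\sigma|}(1-\lambda^2)^{-m}$, so

$$
\mathrm{KL}(u_k\|\pi)\le3kM+2\lambda^2m. \tag{7}
$$

Under $u_k$, at most $Mn$ rounds contain a step. In a round which has no step and is not bad, Lemma B.4 gives $|\gamma_i(\sigma)-\ell(c,z_i)|\le2\lambda$. In a bad round with no step, this difference is at most $1$. With $\Lambda=2\lambda m+2Mn$, we obtain

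$$
\Delta_k:=\mathbb E_{u_k}\sum_i|\gamma_i(\sigma)-\ell(c,z_i)|\le\Lambda+\frac{M}{8^k\lambda^2}. \tag{8}
$$

**Conclusion.** We bound the three terms of Proposition 3.3. First, by (8),

$$
\mathbb E_u\sum_i\gamma_i(\sigma_J)\le\sum_i\ell(c,z_i)+\Lambda+M/\lambda.
$$

Second, the level $k=1$ contributes at most $16\lambda m$ to $\sum_i\kappa_i$. For the other levels we use $t^2\le2|t|$ on $[-2,2]$, followed by (8) and (4):

$$
\mathbb E_u\sum_i\kappa_i\le16\lambda m+2\lambda\sum_{k=2}^J4^k(\Delta_J+\Delta_{k-1})\le16\lambda m+2\Lambda+16M/\lambda.
$$

Third, by (7), the divergence terms sum to at most $24M/\lambda+8\lambda m$.

The total excess over $\sum_i\ell(c,z_i)$ is at most $30\lambda m+41M/\lambda+6Mn$. Substitute $M=43d$ and the bound on $n$, and add $\lambda m/2+L/\lambda$. ∎

If $m\ge d+L$, choose $J\ge1$ so that $\lambda=8^{-J}$ is within a factor $8$ of $\sqrt{(d+L)/m}$. Otherwise, use $V^{\rm all}\le5m/2$. This completes the proof of Theorem 2.3. ∎

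### B.7 Proofs for Section 5

**The class of lines.** Two points with different abscissae are shattered by $\mathcal L_p$. Two positive examples determine a line, so two mistakes suffice to learn it. Hence $v=d=2$. Also $\rho\le\log|\mathcal L_p|=2\log p$.

For the lower bound on $\rho$, let $D_c$ be labelled by $c$, with half its mass uniform on the line $c$ and half uniform off it. Fix $h\in\mathcal H$. Let $\bar h$ be its mean on the plane and $h_c$ its mean on $c$. If $R_{D_c}(h)\le1/4$, then $h_c-\bar h\ge(1-1/p)/2\ge1/4$.

The $p$ points of a uniformly random non-vertical line are pairwise independent. So $h_c$ has mean $\bar h$ and variance at most $1/(4p)$. By Chebyshev's inequality, $h\in A_{D_c}$ for at most a fraction $4/p$ of the lines. Averaging over $h\sim P$ gives $\rho\ge\log(p/4)$.

**Proof of Proposition 5.1.** Littlestone dimension is additive over products, so the two classes have $d=2k$ and $d=k+2$. By marginalisation and counting, both satisfy $\log(p/4)\le\rho\le3p\log p$. Hence $\log^*\rho=\log^*p+O(1)$. When $m<d+L$, all the bounds have order $m$, so assume $m\ge d+L$.

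For $\mathcal L_p^k$, apply Lemma B.3 with $\mathcal C_0=\mathcal L_p$ and the largest admissible $n$, if any. This gives

$$
V^{\rm all}\ge\tfrac18\min\{m,k\log^*p\}-Ck.
$$

By (2), $V^{\rm all}\gtrsim\sqrt{(k+L)m}\ge k$. Combining the two inequalities matches the upper bound.

For $\mathcal L_p\times\{0,1\}^k$, use the product of two procedures with a common $\lambda$, each updated only on its own domain. On the cube, use the Gibbs procedure with the uniform prior, whose excess cost is at most $(k\log2)/\lambda$. On the lines, use Proposition 3.4. That proposition also covers shorter sequences, since they can be padded with examples labelled by the comparator.

Divergences add over products, so the excess certificate is at most $C(\lambda m+(k+L)/\lambda+\log^*p)$. Tuning $\lambda$ matches the lower bound. ∎

### B.8 Proof of Theorem 4.1

Put $\tau(x)=\lceil\log_2(1+x)\rceil$. The divergence enters the proof of Theorem 2.3 through four statements. We prove the Rényi version of each, with $\tau$ in place of $\log^*$.

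**Lemma B.1.** Let $\mathcal E$ now be the sum of the divergences $D_2(Q_{i+1}\|Q_i)$. Since $\mathrm{KL}\le D_2$, Pinsker's inequality gives

$$
\ell(Q_i,z_i)-\ell(Q_{i+1},z_i)\le D_2(Q_{i+1}\|Q_i)/(4\lambda)+\lambda/2.
$$

Therefore $B_\lambda^{(2)}-\sum_i\ell(Q_i,z_i)\ge(\mathcal E/4+L)/\lambda+\lambda m/2\ge\sqrt{m(\mathcal E/2+L)}$.

**Lemma B.2.** If $D_2(Q_{j+1}\|Q_j)\le E$, the Cauchy–Schwarz inequality gives $q_{j+1}^2\le e^Eq_j$. Thus $s_j=1+E+\log(1/q_j)$ satisfies $s_j\le2s_{j+1}$. It follows that $1+\rho\le2^t(E+2)$, and so $t\ge\tau(\rho)-4\sqrt{E+1}$.

**Lemma 3.1.** Assume $G'\le e^rG$, as provided by Lemma B.4. Take $t=\tau(r)$, $a_1=r$ and $a_{j+1}=\max\{0,(a_j-1)/2\}$, so that $a_{t+1}=0$. Replace the first $t+1$ weights by $p_j=\varepsilon e^{-a_j}$.

The first step has $\chi^2\le p_1^2e^r\le\varepsilon$. By data processing, each of the next $t$ steps has

$$
\chi^2\le\frac{(p_{j+1}-p_j)^2}{p_j(1-p_j)}\le\frac{p_{j+1}^2}{p_j}\le e\,\varepsilon.
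$$

For the remaining steps, (3) already bounds $\chi^2$. So $b+\tau(r)$ steps suffice, each with $D_2\le\chi^2\le23/b^2$.

**Proposition 3.3.** Define $\gamma_i$ with $\chi^2$ in place of $\mathrm{KL}$. Steps 1 and 2 of its proof are unchanged. On $(0,2]$ we have $x\log x-x+1\ge(x-1)^2/4$, so $\chi^2(w^+\|w)\le4\,\mathrm{KL}(w^+\|w)$. Data processing and $w^+\le2w$ give

$$
D_2(Q_{i+1}\|Q_i)\le\chi^2(w^+\|w)+2\,\mathbb E^+\chi^2(\nu_{i+1}^{\sigma_J}\|\nu_i^{\sigma_J}).
$$

By (6), $\ell(Q_{i+1},z_i)+D_2(Q_{i+1}\|Q_i)/(2\lambda)\le\mathbb E^+g$, which is what Step 3 requires.

In Lemma B.4 we have $\tau(r)\le\tau(\rho)+C\log(1/\varepsilon)$. The last two terms of $B^{(2)}_\lambda$ are within constant factors of those of $B_\lambda$. The arguments of Appendices B.2, B.4 and B.6 therefore give Theorem 2.3 with $\tau(\rho)$ in place of $\log^*\rho$. The rounding in $\tau$ is absorbed by the square-root terms and the cap at $m$. ∎
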